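# Optimism around the Maximum Likelihood Estimate Loses a Factor √N under Unknown MultiNomial Logit Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the UCB policy of Cheung and Simchi-Levi (2017) for online assortment optimization. The policy fits a MultiNomial Logit (MNL) model by maximum likelihood, and gives each product a bonus that depends on how often it has been offered. With $N$ products and $T$ customers, its regret bound is $\tilde O(N\sqrt T)$, whereas other policies achieve $\tilde O(\sqrt{NT})$. We first show that neither a sharper analysis nor a retuned bonus closes this gap: the best worst-case regret over all decaying bonuses is $\tilde\Theta(\min\{N^{1/3}T^{2/3},N\sqrt T\})$. Then, we show that every nonincreasing bonus incurs regret $\tilde\Omega(N^{3/4}\sqrt T)$ when $T\ge N^7$. Both lower bounds hold with assortments of size two and bounded utilities. The cause is a bias in the estimate that the policy's own choices create.

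## 1 Introduction

A seller who does not know her customers' preferences must estimate them from her own sales records. Under the MNL model, the natural estimator is the maximum likelihood estimator (MLE), and the natural way to explore is to favor products that have rarely been offered.

Cheung and Simchi-Levi [CS17] analyze two MLE-based policies under resource constraints. For a fixed assortment size and utility range, their explore-then-commit policy has regret $\tilde O(N^{1/3}T^{2/3})$, and their UCB policy has regret $\tilde O(N\sqrt T)$. The second bound exceeds the minimax rate by a factor $\sqrt N$. This factor comes from their confidence radius, which is of order $\sqrt{N/n}$ for a product offered $n$ times. It looks like slack in the proof, since the information matrix is within a constant factor of the diagonal matrix of offer counts.

In this paper, we show that the factor is real. We allow the seller to replace the bonus by any decaying function of the offer count. Up to logarithms, the best she can then guarantee is the smaller of the two bounds in [CS17], for every horizon. The same policy achieves $\tilde O(\sqrt{NT})$ once the MLE is replaced by a ratio of two counts.

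## 2 Literature Review and Our Contributions

**Online assortment optimization.** Agrawal et al. [AAGZ19] obtain regret $\tilde O(\sqrt{NT})$ by counting the sales of each product between no-purchases. Chen and Wang [CW18] prove a matching lower bound. Aznag et al. [AGP21] and Miao et al. [MWZ26] obtain the same leading term with inventory constraints. These works change the policy, so they do not determine whether the bound of [CS17] is tight. Zhang et al. [ZYWZ22] keep the MLE and inherit the factor $\sqrt N$ in its radius. To our knowledge, no lower bound above $\sqrt{NT}$ was known for the best tuning of the UCB policy of [CS17].

**Estimation from adaptive data.** With random non-adaptive comparisons, the regularized MLE has optimal entrywise error [CFMW19]. In linear regression, adaptivity can inflate the error in one direction by the square root of the dimension [KDLMW21, L23, LYGKZ23]. We borrow from this literature the idea of choosing observations according to the signs of past errors, so that many small errors accumulate. The effect also resembles the incidental parameter problem [NS48].

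In the regression lower bounds, an adversary chooses the design. Here the policy must produce the harmful design itself, whatever its bonus, in a model where a dimension-free estimator exists.

**Lower bounds for specific policies.** In linear bandits, optimism can miss the optimal instance-dependent regret [LS17]. Thompson sampling can fail without inflation [HB20], and LinUCB with a small radius can lock on a bad action [BAJC26]. Our result concerns a model with no features and a fixed family of assortments, and it determines the worst-case regret after optimizing over the bonus function.

## 3 Problem Definition

There are $N$ products with known revenues $r_i\in[0,1]$, and a family $\mathcal S\ni\emptyset$ of assortments of size at most $B$. In period $t\le T$ the seller offers $S_t\in\mathcal S$. The customer buys $i\in S_t$ with probability $\varphi(i,S_t|v^*)$, and otherwise buys nothing, where
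$$\varphi(i,S|v)=\frac{v_i}{1+\sum_{j\in S}v_j},\qquad \mathrm{Rev}(S|v)=\sum_{i\in S}r_i\varphi(i,S|v).$$
The seller knows only that $v^*\in[1/R,R]^N$. We write $\ell=\log T$.

**The policy UCB($\varepsilon$).** A *bonus* is a nonincreasing function $\varepsilon:\{1,2,\dots\}\to[0,\infty)$. It may depend on $N,T,B,R$. In periods $i=1,\dots,N$, called the warm start, the policy offers fixed assortments $S_i\ni i$.

In each later period, let $n_i$ be the number of earlier offers of product $i$, and let $\hat v$ be the MLE over $[1/R,R]^N$. The policy offers a maximizer of the *index*
$$U(S)=\mathrm{Rev}(S|\hat v)+\sum_{i\in S}\varepsilon(n_i).$$
The warm start and the non-anticipatory tie-breaking rule are arbitrary.

When no product consumes any resource, the resource constraints of the UCB linear program in [CS17] hold automatically. Their policy is then UCB($\varepsilon$) with $\varepsilon(n)=\beta/\sqrt n$ and $\beta=\Theta(\sqrt{N\ell})$. Our lower bounds therefore apply to their resource-constrained model.

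We call a bonus *decaying* if $\varepsilon(2n)\le0.9\,\varepsilon(n)$ whenever $\varepsilon(n)<1$. This includes $\beta/\sqrt n+\beta'/n$ for all $\beta,\beta'\ge0$, as well as forced exploration followed by greedy choices.

**Regret.** The regret on an instance is $T\max_S\mathrm{Rev}(S|v^*)$ minus the expected total revenue. Fix a small absolute constant $u>0$, chosen in Appendix B. Let $\mathcal I$ be the class of instances with $N$ products in which $\mathcal S$ is closed under taking subsets and contains all singletons, $B=2$, and $v^*\in[u,2]^N$. Let $\mathrm{Reg}(\varepsilon)$ be the supremum of the regret of UCB($\varepsilon$) over $\mathcal I$.

## 4 The Regret of UCB($\varepsilon$)

**Theorem 4.1.** *For every $R\ge2/u$ there is $T_0$ such that the following hold whenever $T\ge T_0$ and $5\le N\le T$.*

*(i) Every decaying bonus satisfies*
$$\mathrm{Reg}(\varepsilon)\ge \frac{\min\{N^{1/3}T^{2/3},\,N\sqrt T\}}{\log^{11}T}.$$

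*(ii) If $T\ge N^7$, every bonus satisfies $\mathrm{Reg}(\varepsilon)\ge N^{3/4}\sqrt T/\log^{11}T$.*

The true utilities lie well inside $[1/R,R]^N$, so the loss is not caused by clipping the MLE. We have not optimized the constants or the power of the logarithm.

The next theorem shows that part (i) is tight, and that the loss is due to the estimator.

**Theorem 4.2.** *Fix $R$ and $B$, and let $T\ge N\ge2$. The following bounds hold for every family $\mathcal S$ and every $v^*\in[1/R,R]^N$.*

*(a) A bonus $\beta/\sqrt n$ with $\beta=\Theta(\sqrt{N\ell})$ gives regret $O(N\sqrt{T\ell})$.*

*(b) The decaying bonus $2\cdot\mathbf 1(n<\lceil (T/N)^{2/3}\rceil)$ gives regret $O(N^{1/3}T^{2/3}\sqrt\ell)$.*

*(c) Replace $\hat v_i$ by the ratio of sales of $i$ to no-purchases in the periods offering $i$, clipped to $[1/R,R]$. Then a bonus $\beta/\sqrt n$ with $\beta=\Theta(\sqrt\ell)$ gives regret $O(\sqrt{NT\ell})$.*

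Part (a) is due to [CS17], and the estimator in (c) is essentially that of [AAGZ19]. We include them for comparison. It also follows that the confidence radius of [CS17] is optimal in $N$, up to logarithms.

**Corollary 4.3.** *In the setting of Theorem 4.1, let $T\ge N^4$. Suppose that for every instance in $\mathcal I$ and every non-anticipatory policy with a warm start, with probability at least $1-1/T$, the MLE satisfies $|\log(\hat v_i/v_i^*)|\le\beta/\sqrt{n_i}$ for all $i$ in all periods $N<t\le T$. Then $\beta\ge\sqrt N/(6\log^{11}T)$.*

Theorem 4.2 and Corollary 4.3 are proved in Appendix C.

## 5 Overview of the Proof for Theorem 4.1

We first confine any bonus with small regret between two curves. We then construct an instance that defeats such a bonus. The Lemmas are proved in Appendix B.

Throughout, $c,c_0,C$ are positive absolute constants that do not depend on $u$, while $C_R$ may depend on $R$ and $B$. We take $u$ small first, and then $T_0$ large. The notation $o(\cdot)$ refers to $T\to\infty$ with $u,R$ fixed, uniformly in everything else.

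**A crude error bound.** Let $M_i(n)$ be the sum of $\mathbf 1(i\text{ is sold})-\varphi(i,S_t|v^*)$ over the first $n$ offers of $i$, and write $M_i=M_i(n_i)$. To define $M_i(n)$ for all $n$, continue after period $T$ by cycling through the assortments. Each $M_i(\cdot)$ is a martingale. By the Azuma–Hoeffding inequality, the event
$$\mathcal E_0=\Big\{|M_i(n)-M_i(n')|\le2\sqrt{\ell|n-n'|}\ \text{ for all } i \text{ and } 0\le n,n'\le T\Big\}$$
has probability at least $1-1/T$.

**Lemma 5.1.** *On $\mathcal E_0$, after the warm start, $\max_i|\log(\hat v_i/v_i^*)|\le C_R\sqrt{\ell/n_{\min}}$, where $n_{\min}=\min_i n_i$.*

**Confining the bonus.** A large bonus wastes periods, and a small bonus abandons good products.

**Lemma 5.2.** *For every $n$, $\mathrm{Reg}(\varepsilon)\ge\frac1{12}\min\{1,\varepsilon(n)\}\min\{T,Nn\}$.*

**Lemma 5.3.** *If $n\le T/2048$ and $\varepsilon(n)\le1/(8\sqrt n)$, then $\mathrm{Reg}(\varepsilon)\ge cT/\sqrt n$.*

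**The hard instance.** Put $L=N-4$, $\lambda=\ell^{-7}$ and $\delta=\ell^{-4}$. For an integer $m$, put $m^+=\lceil(1+\ell^{-2})m\rceil$ and $\bar n=\lceil Lm/\ell^2\rceil$. The construction needs a count $m$ at which the bonus crosses a level $G$.

**Assumption 5.4.** The integers $m_0,m$ and the number $G$ satisfy:

1. $L\ge\ell^2$, $\ \ell^2\le m_0\le m$, and $Lm\le T/2$.
2. $\varepsilon(n)\ge1/(8\sqrt n)$ for $n\le\ell^2m$, and $\varepsilon(\bar n)\le\lambda/(\ell\sqrt m)$.
3. $G\le(1-\delta)\varepsilon(m)$ and $\varepsilon(m^+)\le(1-\delta)G$.
4. $\varepsilon(\lceil m/\ell\rceil)\le\varepsilon(m_0)/4$ and $G\le\lambda\ell^{-1}\sqrt{m_0/m}$.

The products are $L$ *leaves*, two *hubs* $h,f$, and two further products $g,b$. The family consists of $\emptyset$, all singletons, the pairs $\{j,h\}$ and $\{j,f\}$ for each leaf $j$, and the pair $\{g,h\}$. Let $\eta=4G/\lambda$ and $\gamma=c_0u\lambda/(90\sqrt m)$, where $c_0$ is fixed in Appendix B.4.

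| Product | Utility | Revenue |
|---|---|---|
| leaf $j\le L$ | $1$ | $(2-2u\eta)\lambda$ |
| $h$ | $2u$ | $(1+\eta)\lambda$ |
| $f$ | $u$ | $(1+2\eta)\lambda$ |
| $b$ | $1$ | $2(\lambda+G)$ |
| $g$ | $1$ | $(2+2u)(\lambda+G+\gamma)-2ur_h$ |

The assumption gives $\eta=o(1)$ and $G\ge1/(16\sqrt m)$, so $\gamma=o(G)$ and all revenues are at most $3\lambda$. Each leaf–hub pair earns exactly $\lambda$, and $\{b\}$ earns $\lambda+G$. The pair $\{g,h\}$ earns $\lambda+G+\gamma$, and every other assortment earns at most $\lambda+G$.

**Lemma 5.5.** *Under Assumption 5.4, with probability at least $1/2$, UCB($\varepsilon$) offers $\{g,h\}$ at most $Lm$ times. Hence $\mathrm{Reg}(\varepsilon)\ge\gamma T/4$.*

**Why the policy fails.** The bonus makes the policy offer each leaf about $m$ times. The heavier hub $h$ dilutes a leaf's estimated shortfall more than $f$ does. Thus the policy pairs a leaf with $h$ essentially when that leaf is underestimated.

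The likelihood equation for $h$ inherits the average error of its partners. Because of the sorting, these errors do not cancel, and their average is of order $-1/\sqrt m$. Meanwhile $h$ has been offered on the order of $Lm$ times, so its bonus is too small to compensate. The policy therefore gives up the optimal pair in favor of $\{b\}$.

**Completing the proof.** Let $\mu=\max\{(T/N)^{2/3},T/N^2\}$ in part (i), and $\mu=T/N^{3/2}$ in part (ii). If the Theorem fails, then
$$\mathrm{Reg}(\varepsilon)<\frac{T}{\ell^{11}\sqrt\mu}.\tag{1}$$
Appendix A shows that (1) implies Assumption 5.4 with some $m\le4\mu$. Lemma 5.5 then gives $\mathrm{Reg}(\varepsilon)\ge cuT/(\ell^7\sqrt\mu)$, which contradicts (1). ∎

## 6 Conclusion and Future Directions

For the MLE with a decaying count-based bonus, the smaller of the two bounds of [CS17] is the best possible in $N$ and $T$, up to logarithms. Three questions remain open. First, we do not know whether a bonus with long flat stretches can beat $N\sqrt T$ on long horizons. Second, our family restricts which products may appear together, and the plain cardinality constraint may behave differently. Third, our lower bounds do not cover bonuses that depend on the period, the product, or its past partners.

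## Appendix A. Verifying Assumption 5.4

Assume (1). We first note that $\mathrm{Reg}(\varepsilon)\ge c\sqrt{NT}$. If $T\ge2048N$, this follows from Lemma 5.2 or Lemma 5.3 with $n=\lfloor T/(2048N)\rfloor$. Otherwise, the instance of Appendix B.2 with $r_1=1$ loses at least $(N-1)/6$ in the warm start.

Comparing with (1) gives $N\ge\ell^{21}$ and $T/N\ge\ell^{21}$ in both parts. Hence $\mu\ge\ell^{14}$ and $N\mu\le T/\ell^7$. Lemmas 5.3 and 5.2 now give
$$\varepsilon(n)>\frac1{8\sqrt n}\quad\text{for }n\le4\ell^2\mu,\tag{2}$$
$$\min\{1,\varepsilon(n)\}\le\frac{12}{\ell^{11}\sqrt\mu}\max\Big\{1,\frac T{Nn}\Big\}\quad\text{for all }n.\tag{3}$$
We choose $\ell^2\le m_0\le m_1<m_2\le4\mu$ such that, for every integer $m\in[m_1,m_2]$,
$$\varepsilon(m_2)\le0.9\,\varepsilon(m_1),\qquad \varepsilon(\lceil m/\ell\rceil)\le\varepsilon(m_0)/4,\qquad \varepsilon(m)\le\ell^{-8}\sqrt{m_0/m}.\tag{4}$$

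**Part (i).** Take $m_0=\lfloor\mu/\ell^2\rfloor$, $m_1=\lceil\mu\rceil$ and $m_2=2m_1$. Since $T/N\le\mu^{3/2}$, (3) gives $\varepsilon(m_0)<1$ and $\varepsilon(m)\le12\ell^{-11}$. The latter proves the third inequality in (4). The first two follow from decay, because $m/\ell\ge\ell m_0$.

**Part (ii).** Take $m_0=\lfloor\mu/N^3\rfloor\ge N^2$, $m_1=\lceil\mu/N\rceil$ and $m_2=\lceil\mu\rceil$. For $n\le T/N$, the right side of (3) equals $12\ell^{-11}\sqrt{N\mu}/n$. Therefore
$$\varepsilon(m_2)\le12\ell^{-11}\sqrt{N/\mu},\qquad\varepsilon(\lceil m/\ell\rceil)\le12\ell^{-10}\sqrt{N^3/\mu},\qquad\sqrt m\,\varepsilon(m)\le12\ell^{-11}N.$$
Together with (2) at $m_1$ and $m_0$, these imply (4).

**Finding the crossing.** Starting from $m_1$, the map $m\mapsto m^+$ reaches or passes $m_2$ within $3\ell^3$ steps. Since $(1-2\delta)^{3\ell^3}>0.9$, some $m\in[m_1,m_2)$ satisfies $\varepsilon(m^+)\le(1-2\delta)\varepsilon(m)$. Set $G=(1-\delta)\varepsilon(m)$. Conditions 1, 3 and 4 of the assumption now hold, and (2) gives the first half of condition 2.

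In both parts, $N^2\sqrt{\mu m}\ge T$ and $N\bar n\ge N^2m/(2\ell^2)$. Hence (3) gives $\varepsilon(\bar n)\le24\ell^{-9}/\sqrt m$, which proves the second half. ∎

## Appendix B. Proofs for the Lemmas in Section 5

We use the following rescaled form of Lemma 5.2 of [CS17], valid for all positive $v,v'$:
$$|\mathrm{Rev}(S|v)-\mathrm{Rev}(S|v')|\le\max_i r_i\cdot\sum_{i\in S}|\log(v_i/v'_i)|.\tag{5}$$

### B.1 Proof of Lemma 5.1

The derivative of the negative log-likelihood with respect to $\log v_i$ is
$$\sum_{t:\,i\in S_t}\big[\varphi(i,S_t|v)-\varphi(i,S_t|v^*)\big]-M_i,\tag{6}$$
where the sum runs over past periods. Let $i$ maximize $\rho=\hat v_i/v_i^*$, and suppose $\rho>1$. Then $\hat v_i>1/R$, so (6) is nonpositive at $\hat v$. For $S\ni i$, writing $V=\sum_{j\in S}v_j^*$, we have
$$\varphi(i,S|\hat v)-\varphi(i,S|v^*)\ge\frac{(\rho-1)v_i^*}{(1+\rho V)(1+V)}\ge\frac{\log\rho}{C_R},$$
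because $\rho\le R^2$. Thus $n_i\log\rho\le C_R|M_i|\le 2C_R\sqrt{\ell n_i}$. The smallest ratio is treated in the same way, with the inequalities reversed. ∎

### B.2 Proof of Lemma 5.2

We may assume $\varepsilon(n)>0$. Allow $\emptyset$, all singletons, and all pairs $\{1,j\}$. Let $v^*\equiv1$ and $r_1=\min\{1,\varepsilon(n)\}$, and let all other revenues be zero. Every assortment other than $\{1\}$ loses at least $r_1/6$.

The warm start offers $\{1\}$ at most once. Afterwards, $U(\{1,j\})>U(\{1\})$ whenever $j\ne1$ and $n_j\le n$. So at least $\min\{T-1,(N-1)n\}\ge\frac12\min\{T,Nn\}$ periods are suboptimal. ∎

### B.3 Proof of Lemma 5.3

Put $n'=1024n$ and $\xi=1/(4096\sqrt n)$. Allow $\emptyset$, all singletons, and $\{3,4\}$. Let $r_1=1$ and $r_2\in(1-\xi,1)$, and let all other revenues be zero. Start with $v^*\equiv1$, and draw the outcome sequences of products 1 and 2 in advance.

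After $s$ offers of $i\in\{1,2\}$, its index is $U_i(s)=r_iq_i(s)+\varepsilon(s)$. Here $q_i(s)$ is its sales frequency clipped to $[\frac1{1+R},\frac R{1+R}]$. Choose $r_2$ so that no possible values of $U_1(s)$ and $U_2(s')$ coincide for $s,s'\le T$. This excludes finitely many choices.

By the Paley–Zygmund inequality and symmetry, $q_1(n)\le\frac12-\frac1{4\sqrt n}$ with probability at least $3/32$. In that case $U_1(n)\le\frac12-\frac1{8\sqrt n}$. By Hoeffding's maximal inequality, except with probability $2e^{-8}$, both products have $q_i(s)>\frac12-\frac1{16\sqrt n}$ for all $s\ge n'$. In that case $U_i(s)>\frac12-\frac1{8\sqrt n}$ for all such $s$.

So with probability at least $1/16$, the minimum of $U_i(s)$ over $i\in\{1,2\}$ and $s\le T$ is attained at some $s<n'$. The product attaining it is never offered more than $s$ times. Hence some fixed $i\in\{1,2\}$ is offered fewer than $n'$ times with probability at least $1/32$.

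Now raise $v_i^*$ so that $i$ sells with probability $\frac12+\xi$. The event just described depends on the sequence of $i$ only through its first $n'$ entries. By Pinsker's inequality, its probability falls by at most $\xi\sqrt{2n'}<1/64$. The assortment $\{i\}$ is now optimal by a margin of at least $\xi/4$, so the regret is at least $\xi T/512$. ∎

### B.4 Proof of Lemma 5.5

Let $\theta=u^{1/4}$, and let $J$ consist of the leaves and $g$.

Adding product $i$ to $S$ replaces $\mathrm{Rev}(S|\hat v)$ by a strict convex combination of that number and $r_i$. It therefore raises the index if $r_i>\mathrm{Rev}(S|\hat v)$. In particular, no hub is offered alone after the warm start. The warm start offers each member of $J$ at most three times.

**Step 1: The good event.** Take independent uniform variables $X_{j,n}$ on $[0,1]$. Let the $n$th offer of leaf $j$ sell $j$ exactly when $X_{j,n}\le\varphi(j,S_t|v^*)$. Define the independent random walks
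$$W_j(n)=\sum_{s\le n}\big(\mathbf 1(X_{j,s}\le\tfrac12)-\tfrac12\big).$$
Let $\alpha_j$ be the fraction of $n\in\{0,\dots,m-1\}$ with $W_j(n)<0$. For $j\in J$, let
$$Z_j=\sup_{n\ge1}\frac{(|M_j(n)|-n/\sqrt m)^+}{(nm)^{1/4}}.$$
We claim that each of the following fails with probability at most $1/20$.

- (E1) $\sum_{j\in J}Z_j^2\le CL$.
- (E2) $\sum_{j\le L}\max_{n\le m}|M_j(n)-W_j(n)|\le C\theta^2L\sqrt m$.
- (E3) At most $C\theta Lm$ pairs $(j,n)$ with $j\le L$ and $n<m$ have $|W_j(n)|\le3\theta\sqrt m$.
- (E4) $\sum_{j\le L}W_j(m)^2\le CLm$.
- (E5) $\sum_{j\le L}\alpha_jW_j(m)\le-c_0L\sqrt m$.

For (E1)–(E4), it suffices by Markov's inequality to bound expectations.

For (E1), let $s$ be a power of two and let $Y_s=\max_{n\le s}|M_j(n)|$. The Doob and Azuma–Hoeffding inequalities give $\mathbb EY_s^2\le Cs$ and $\mathbb EY_s^4\le Cs^2$. Since $(x-y)^+\le\min\{x,x^2/y\}$ for $x\ge 0$ and $y>0$, the second moment of $(Y_s-s/(2\sqrt m))^+$ is at most $C\min\{s,m\}$. Summing over the blocks $s/2<n\le s$ gives
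$$\mathbb EZ_j^2\le C\sum_s\frac{\min\{s,m\}}{\sqrt{sm}}\le C.$$

For (E2), a leaf's purchase probability is always within $u/2$ of $1/2$. So $M_j(\cdot)-W_j(\cdot)$ is a martingale whose increments have conditional variance at most $u/2$, and Doob's inequality applies. For (E3), use $\mathbb P(|W_j(n)|\le x)\le C(x+1)/\sqrt{n+1}$. For (E4), use $\mathbb EW_j(m)^2=m/4$.

For (E5), independence of increments and symmetry give
$$\mathbb E[\alpha_jW_j(m)]=-\frac1{2m}\sum_{n<m}\mathbb E|W_j(n)|\le-2c_0\sqrt m$$
for an absolute constant $c_0>0$. The $L$ terms are independent with variance at most $m/4$, so Chebyshev's inequality proves the claim.

From now on, assume $\mathcal E_0$ and (E1)–(E5), which hold together with probability at least $1/2$. Suppose that $\{g,h\}$ is offered for the $(Lm+1)$th time in some period $\tau\le T$. We derive a contradiction.

**Step 2: Consequences of the bonus.** Product $b$ is only offered alone, so its estimated revenue has error at most $6\lambda\sqrt{\ell/n_b}$. This is at most $\varepsilon(n_b)$ if $n_b\le\ell^2m$, and at most $\gamma$ otherwise. Hence, after the warm start,
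$$U(S_t)\ge U(\{b\})\ge\lambda+G-\gamma.\tag{7}$$

Suppose that $n_{\min}\le m$. By Lemma 5.1, (5) and condition 2, every revenue estimate has error $o(\delta)\varepsilon(n_{\min})$, and $\gamma=o(\delta)\varepsilon(n_{\min})$. Every product belongs to an assortment with true revenue at least $\lambda$. Comparing $S_t$ with such an assortment for a least-offered product gives
$$(1-o(\delta))\,\varepsilon(n_{\min})\le G+\sum_{i\in S_t}\varepsilon(n_i).\tag{8}$$

Call a period after the warm start *late* if every offered product has $n_i\ge m/\ell$. In a late period, the right side of (8) is at most $\frac34\varepsilon(m_0)$, by conditions 3 and 4. Therefore $n_{\min}>m_0$, and
$$\max_i|\log(\hat v_i/v_i^*)|\le C_R\sqrt{\ell/m_0}=o(1).\tag{9}$$
In particular, $\hat v$ is interior, so all the derivatives (6) vanish.

Period $\tau$ is late, and in it $n_g,n_h\ge Lm\ge\bar n$. If $n_{\min}\le m$ in that period, the right side of (8) would be at most $(1-\delta+o(\delta))\varepsilon(n_{\min})$, which is impossible. Thus
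$$n_{\min}>m\quad\text{in period }\tau.\tag{10}$$

**Step 3: The likelihood equations in a late period.** Let $q(z)=z/(1+z)$. For $j\in J$ and a hub $k$, let $a_{jk}$ be the number of earlier offers of $\{j,k\}$. Define
$$x_j=q(\hat v_j)-\tfrac12,\qquad y_k=q(\hat v_k)-q(v_k^*),\qquad e_j=\sum_k a_{jk}|y_k|,$$
$$d_{jk}=\varphi(j,\{j,k\}|\hat v)-\varphi(j,\{j,k\}|v^*),\qquad D_k=\sum_{j\in J}a_{jk}d_{jk}.$$
Replacing $\hat v_k$ by $v_k^*$ changes $d_{jk}$ by at most $|\hat v_k-v_k^*|/(1+\hat v_k)\le2|y_k|$. After the replacement, it equals
$$x_j\cdot\frac{2(1+v_k^*)}{2+v_k^*}\cdot\frac{1+\hat v_j}{1+\hat v_j+v_k^*}.$$
Since $v_k^*\le2u$, it follows that
$$|d_{jk}-x_j|\le2u|x_j|+2|y_k|.\tag{11}$$

The likelihood equation for $j$ is $n_jx_j+\sum_ka_{jk}(d_{jk}-x_j)=M_j$. Hence
$$|n_jx_j-M_j|\le2un_j|x_j|+2e_j,\qquad n_j|x_j|\le2|M_j|+4e_j.\tag{12}$$

For a hub, $\varphi(k,\{j,k\}|v)=q(v_k)(1-\varphi(j,\{j,k\}|v))$. The error in this probability is therefore
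$$\big(1-\varphi(j,\{j,k\}|v^*)\big)y_k-q(\hat v_k)d_{jk}.\tag{13}$$
A warm-start offer of $k$ alone contributes $y_k$ instead. So the likelihood equation for $k$ is
$$F_ky_k=M_k+q(\hat v_k)D_k,\qquad\text{for some }F_k\in[n_k/2,n_k].\tag{14}$$
By (9), $q(\hat v_k)\le3u$ for both hubs, and $q(\hat v_h)\ge u$.

**Step 4: Bounding the feedback from the hubs.** We remain in a late period. Let $\psi(n)=m^{-1/2}(1+(Lm/n)^{3/4})$. By (E1) and two applications of the Cauchy–Schwarz inequality,
$$\Sigma_k:=\sum_{j\in J}\frac{a_{jk}}{n_j}|M_j|\le m^{1/4}\sum_{j\in J}Z_ja_{jk}^{1/4}+\frac{n_k}{\sqrt m}\le Cn_k\psi(n_k).$$
Since $\psi(n)\ge\sqrt{L/n}$, we also have $|M_k|\le un_k\psi(n_k)$.

By (11) and (12),
$$|d_{jk}-M_j/n_j|\le8u|M_j|/n_j+3e_j/n_j+2|y_k|.$$
Let $k'$ be the other hub. Multiplying by $a_{jk}$ and summing over $j$ gives
$$\Big|D_k-\sum_{j\in J}\frac{a_{jk}}{n_j}M_j\Big|\le8u\Sigma_k+5n_k|y_k|+3\min\{n_k,n_{k'}\}|y_{k'}|.$$

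Put $A=\max_k|y_k|/\psi(n_k)$. As $\psi(n)$ decreases and $n\psi(n)$ increases, the right side is at most $(Cu+8A)n_k\psi(n_k)$. Then (14) gives $A/2\le u+3u(C+8A)$, so $A\le Cu$ for small $u$. Thus
$$|y_k|\le Cu\,\psi(n_k),\qquad\Big|D_k-\sum_{j\in J}\frac{a_{jk}}{n_j}M_j\Big|\le Cu\,n_k\psi(n_k).\tag{15}$$

For each hub and each $n\le Lm$, charge $m^{-1/2}(Lm/n)^{3/4}$ to the product, if any, that accompanies the $n$th offer of that hub. Let $P_j$ be the total charge to $j$ over the whole run. Summing the charges gives $\sum_jP_j\le8L\sqrt m$. The charges decrease in $n$, so $a_{jk}\psi(n_k)\le P_j+2a_{jk}/\sqrt m$. Hence, in every late period,
$$e_j\le Cu\,(P_j+n_j/\sqrt m).\tag{16}$$

**Step 5: The leaves are offered about $m$ times each.** Call an offer of $j\in J$ *exceptional* if its period is late, $n_j\ge m$, and $|x_j|\ge\ell^{5/2}/\sqrt m$. For such an offer, (12) and (16) give
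$$|x_j|\le C\sqrt{\ell/m}+CP_j/n_j,$$
so $n_j\le P_j\sqrt m/\ell^2$. There are therefore at most $8Lm/\ell^2$ exceptional offers.

Suppose that a leaf $j$ with $n_j\ge m^+$ is offered, either alone or with a hub that has $n_k\ge\bar n$. The period is late, and (15) gives $|y_k|\le C\ell^{3/2}/\sqrt m$ for that hub. By (11), (13) and conditions 2 and 3,
$$U(S_t)\le\lambda+C\lambda|x_j|+C\lambda\ell^{3/2}/\sqrt m+(1-\delta)G.$$
Since $\delta G\ge\lambda\ell^3/(16\sqrt m)$, (7) forces the offer to be exceptional. At most $2\bar n$ periods offer a hub with $n_k<\bar n$. Together with (10), this shows that in period $\tau$,
$$\sum_{j\le L}|n_j-m|\le L(m^+-m)+2\bar n+8Lm/\ell^2\le CLm/\ell^2.\tag{17}$$

If $g$ is offered alone with $n_g\ge m$, then $\mathrm{Rev}(\{g\}|\hat v)\ge r_h=\lambda+4G$. This forces $x_g\ge G/\lambda$, so that offer is also exceptional. Hence, in period $\tau$,
$$a_{gh}=Lm,\qquad n_g-a_{gh}\le m+8Lm/\ell^2=o(Lm),\qquad Lm\le n_h\le3Lm.\tag{18}$$

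**Step 6: The policy sorts the leaves.** For a leaf $j$ and a hub $k$, our choice of revenues gives
$$\frac{\mathrm{Rev}(\{j,k\}|\hat v)}\lambda-1=\frac{(1-2u\eta)(\hat v_j-1)+2u\eta(\hat v_k/v_k^*-1)}{1+\hat v_j+\hat v_k}.$$
In a late period, the second term of the numerator is $o(m^{-1/2})$, by (9) and condition 4. Also $\hat v_j-1=2(1+\hat v_j)x_j$ and $\hat v_h-\hat v_f=(1+o(1))u$. Therefore
$$\mathrm{Rev}(\{j,f\}|\hat v)-\mathrm{Rev}(\{j,h\}|\hat v)=\lambda\big(\kappa x_j+o(m^{-1/2})\big),\tag{19}$$
where $\kappa=\frac{(4+o(1))u}{(2+u)(2+2u)}\ge u/2$.

Call a leaf *good* if $P_j\le\sqrt m/\theta$ and $\max_{n\le m}|M_j(n)-W_j(n)|\le\theta\sqrt m$. By (E2) and the bound on $\sum_jP_j$, all but $C\theta L$ leaves are good.

Consider the first $m$ offers of each leaf. By (10), they all precede $\tau$. Discard an offer of $j$ if any of the following holds when it is made:

- the leaf $j$ is not good;
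- $n_j<m/\ell$;
- $|W_j(n_j)|\le3\theta\sqrt m$;
- it contains a hub with $n_k<\bar n$.

By (E3), at most $C\theta Lm$ offers are discarded. Each remaining offer is late, and (16) gives $2e_j\le C\theta^3\sqrt m\le\theta\sqrt m$. By (12), $x_j$ then has the sign of $W_j(n_j)$, and $|x_j|\ge\theta/(2\sqrt m)$.

The bonus of the offered hub, if there is one, is $o(\lambda/\sqrt m)$. If $x_j>0$, then (19) shows that the offer is not $\{j,h\}$. If $x_j<0$, then (19) shows that it is not $\{j,f\}$. In that case it is not $\{j\}$ either, since $\mathrm{Rev}(\{j\}|\hat v)<\lambda<r_h$. So each remaining offer contains $h$ exactly when $W_j(n_j)<0$.

Using (17), we conclude that in period $\tau$ the numbers $\zeta_j=|a_{jh}/n_j-\alpha_j|\in[0,1]$ satisfy
$$\sum_{j\le L}\zeta_j\le C\theta L+\frac2m\sum_{j\le L}|n_j-m|\le C\theta L.\tag{20}$$

**Step 7: The hub $h$ is underestimated.** All quantities now refer to period $\tau$. We have
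$$\sum_{j\le L}\frac{a_{jh}}{n_j}M_j\le\sum_{j\le L}\alpha_jW_j(m)+\sum_{j\le L}\zeta_j|W_j(m)|+\sum_{j\le L}|M_j-W_j(m)|.$$
The first sum is at most $-c_0L\sqrt m$, by (E5). The second is at most $C\sqrt\theta L\sqrt m$, by (20), (E4) and the Cauchy–Schwarz inequality. By (E2), $\mathcal E_0$ and (17), the third is at most
$$C\theta^2L\sqrt m+2\sum_{j\le L}\sqrt{\ell|n_j-m|}\le(C\theta^2+o(1))L\sqrt m.$$

By (18), $|M_g|$ and $|M_h|$ are $o(L\sqrt m)$, and $n_h\psi(n_h)\le CL\sqrt m$. So (15) yields
$$D_h\le(-c_0+C\sqrt\theta+o(1))L\sqrt m\le-\tfrac12c_0L\sqrt m,$$
provided $u$ is small enough. This is our last requirement on $u$. By (14), $F_hy_h\le-\frac13c_0uL\sqrt m$. Since $F_h\le3Lm$,
$$y_h\le-\frac{c_0u}{9\sqrt m}=-\frac{10\gamma}\lambda.$$

**Step 8: The contradiction.** By (12), (16) and (18), $|x_g|\le C/\sqrt m$. The likelihood equation for $g$ reads $a_{gh}d_{gh}=M_g-(n_g-a_{gh})x_g$, so $d_{gh}=o(m^{-1/2})$.

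The coefficient of $y_h$ in (13) is at least $1/2$, and $r_h\ge\lambda$. The bonuses of $g$ and $h$ are $o(\gamma)$, by condition 2. Hence
$$U(\{g,h\})\le\lambda+G+\gamma+\tfrac12\lambda y_h+o(\gamma)\le\lambda+G-3\gamma.$$
This contradicts (7).

On the good event, $\{g,h\}$ is therefore offered at most $Lm\le T/2$ times. Every other assortment loses at least $\gamma$, so the regret is at least $\gamma T/4$. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

Suppose that, with probability at least $1-2/T$, an estimator satisfies $|\log(\hat v_i/v_i^*)|\le\beta/\sqrt{n_i}$ for all $i$ in all periods after the warm start. Use it with the bonus $\beta/\sqrt n$. On that event, (5) shows that each such period loses at most $2\beta\sum_{i\in S_t}n_i^{-1/2}$. Summing over periods and using $\sum_in_i\le BT$, the regret is at most
$$N+2+4\beta\sqrt{BNT}.\tag{21}$$
Comparing (21) for $B=2$ with Theorem 4.1(i) proves Corollary 4.3.

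**Part (a).** Let $\Delta_i=\log(\hat v_i/v_i^*)$. Appendix F of [CS17] shows that, in the variables $\log v_i$ and on the whole box, the Hessian of the negative log-likelihood dominates $\mathrm{diag}(n_i)/(R(1+BR)^2)$. Following their argument, Taylor's theorem gives, on $\mathcal E_0$,
$$\sum_in_i\Delta_i^2\le C_R\sum_i|M_i||\Delta_i|\le C_R\sqrt{N\ell}\Big(\sum_in_i\Delta_i^2\Big)^{1/2}.$$
So (21) applies with $\beta=C_R\sqrt{N\ell}$.

**Part (b).** Let $m=\lceil(T/N)^{2/3}\rceil$. After the warm start, as long as some product has $n_i<m$, the policy offers such a product. This lasts at most $Nm$ periods. Afterwards, on $\mathcal E_0$, Lemma 5.1 and (5) bound the loss per period by $C_R\sqrt{\ell/m}$. The regret is $O(Nm+T\sqrt{\ell/m})$.

**Part (c).** Let $Q_i\ge n_i/(1+BR)$ be the sum of the true no-purchase probabilities over the past offers of $i$. The number of sales of $i$ is $v_i^*Q_i+M_i$. The number of no-purchases in those periods is $Q_i+M_i'$, for a martingale $M_i'$ of the same kind.

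With probability at least $1-2/T$, both martingales are always bounded by $2\sqrt{\ell n_i}$. The clipped ratio then has logarithmic error at most $C_R\sqrt{\ell/n_i}$. Clipping covers the case $n_i\le C_R\ell$, where an undefined ratio may be given any value in $[1/R,R]$. So (21) applies with $\beta=C_R\sqrt\ell$. ∎
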